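\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{question}{Question}

\newcommand{\zo}{\{0,1\}}
\newcommand{\cH}{\mathcal H}
\newcommand{\cX}{\mathcal X}
\newcommand{\cP}{\mathcal P}
\newcommand{\bx}{\mathbf x}
\newcommand{\EE}{\mathbb E}
\newcommand{\LD}{\mathsf{LD}}
\newcommand{\Mtr}{M_{\mathsf{tr}}}
\newcommand{\Mrand}{M_{\mathsf{tr}}^{\mathsf{rand}}}
\newcommand{\dep}{\operatorname{depth}}
\newcommand{\avg}{\operatorname{avg}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\Lst}{\operatorname{List}}

\title{\bfseries Exact Asymptotics\\ for Transductive Online Mistake Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

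\begin{abstract}
We determine, up to a factor of $1+o(1)$, the largest possible gap between transductive and standard online learning. Chase, Hanneke, Moran and Shafer (2025) proved that the smallest transductive mistake bound of a class of Littlestone dimension $d$ is $\Theta(\sqrt d)$, and asked whether it equals $(\alpha+o(1))\sqrt d$ for an explicit constant $\alpha$. We prove that it does, with
\[
\alpha=\left(2\int_0^1\frac{d\omega}{1-2^{-1/\omega}}\right)^{1/2}\approx 1.662.
\]
Every class of Littlestone dimension $d$ requires $\alpha\sqrt d-O(\log d)$ mistakes, and some such class can be learned with $\alpha\sqrt d+O(d^{1/4}\log d)$ mistakes. We also answer the question for randomized learners, where the leading constant is exactly $1$.
\end{abstract}

\tableofcontents

\section{Introduction}

A transductive online learner sees all the instances it will have to classify before it makes its first prediction. A standard online learner sees them one at a time. Comparing the two is a clean way to measure what unlabeled data is worth in sequential prediction.

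The standard mistake bound of a class is its Littlestone dimension $d$ \cite{Lit}. For some classes, such as the class of all functions on $d$ points, knowing the instances saves nothing. How much it can save was open from the work of Ben-David, Kushilevitz and Mansour \cite{BKM} until Chase, Hanneke, Moran and Shafer \cite{CHMS} showed that the mistake bound can drop to order $\sqrt d$ and no lower. The constants in their two bounds do not match, and their third open problem is the following.

\begin{question}[\cite{CHMS}]\label{q:main}
Divide the smallest transductive mistake bound among classes of Littlestone dimension $d$ by $\sqrt d$. Does the ratio converge as $d\to\infty$, and if so, to what?
\end{question}

We show that it converges and compute the limit. This takes both a stronger adversary and a different hypothesis class.

\subsection{Setting: Deterministic and Randomized Learners}

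Fix a nonempty class $\cH\subseteq\zo^\cX$, known to both players. The transductive game is played as follows.

\begin{quote}
The adversary announces a sequence $\bx=(x_1,\dots,x_n)\in\cX^n$. Then, for $t=1,\dots,n$:
\begin{enumerate}[label=\textit{\alph*.}]
\item The learner announces a prediction $\hat y_t$.
\item The adversary announces a label $y_t\in\zo$ such that some $h\in\cH$ satisfies $h(x_i)=y_i$ for all $i\le t$. The learner pays $|\hat y_t-y_t|$.
\end{enumerate}
\end{quote}

A \emph{deterministic} learner must choose $\hat y_t\in\zo$, so it pays its number of mistakes. A \emph{randomized} learner may choose $\hat y_t\in[0,1]$. This number is its probability of predicting $1$, and it pays its expected number of mistakes. Let $\Mtr(\cH,\bx)$ and $\Mrand(\cH,\bx)$ be the minimax total payments in the two cases once $\bx$ is announced. Let $\Mtr(\cH)$ and $\Mrand(\cH)$ be their suprema over all finite sequences. The quantity $\Mtr(\cH)$ is the one studied in \cite{CHMS}. We write $\LD(\cH)$ for the Littlestone dimension.

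\subsection{Main Result}

Throughout the paper,
\begin{equation}\label{eq:alpha}
\alpha=\left(2\int_0^1\frac{d\omega}{1-2^{-1/\omega}}\right)^{1/2}\approx1.662.
\end{equation}

\begin{theorem}[Main result]\label{thm:main}
Let $d\ge2$ be an integer.
\begin{itemize}
\item Every class $\cH$ with $\LD(\cH)=d$ satisfies
\[
\Mtr(\cH)\ge\alpha\sqrt d-O(\log d).
\]
\item Some finite class $\cH$ with $\LD(\cH)=d$ satisfies
\[
\Mtr(\cH)\le\alpha\sqrt d+O(d^{1/4}\log d).
\]
\item For randomized learners,
\[
\inf_{\cH:\ \LD(\cH)=d}\Mrand(\cH)=\sqrt d\pm O(d^{1/4}\log d).
\]
\end{itemize}
\end{theorem}

The implied constants are absolute. Theorem~\ref{thm:main} is the combination of Theorems~\ref{thm:lower} and~\ref{thm:upper} below.

In the standard setting, the smallest deterministic and randomized mistake bounds at dimension $d$ are $d$ and $d/2$ (see \cite{FHMM}). In the transductive setting their ratio tends to $\alpha<2$, so the randomized constant is not half of the deterministic one.

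\subsection{Related Works}

Ben-David, Kushilevitz and Mansour \cite{BKM} introduced the model and characterized its mistake bound by the rank of a tree of label sequences. They proved a general lower bound of $\Omega(\sqrt{\log d})$ and gave classes with mistake bound $2d/3$. Hanneke, Moran and Shafer \cite{HMS} raised the lower bound to $\Omega(\log d)$.

The closest work is \cite{CHMS}, whose bounds are, to our knowledge, the best previously known. We take four ideas from it. The adversary builds its sequence by simulating all of its possible version spaces. It forces a mistake only when a version space is sufficiently balanced. The easy class is a Littlestone tree with sparse random off-path labels. Finally, an initial part of the sequence, called the danger zone there, is treated separately. The new ingredients are the order in which the adversary serves its version spaces, a layered class whose sparsity varies with depth, and an analysis by a biased random walk in place of multiplicative weights.

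Filmus, Hanneke, Mehalel and Moran \cite{FHMM} characterized the standard randomized mistake bound by the average depth of shattered trees. We use the transductive form of their characterization. Other recent work on the transductive model concerns oracle complexity \cite{AHR,Wu} and universal multiclass learning \cite{HW}.

\section{Technical Overview}

This section is informal, and the proofs do not depend on it.

\subsection{Proof Ideas for the Lower Bound}

To force $m$ mistakes, the adversary must split a set of $2^d$ hypotheses along a complete binary tree of height $m$, using a single sequence of instances. Each node of this tree has a version space. We reserve one position of the sequence for each node, and use it for an instance that splits that version space fairly evenly.

While a node waits for its position, the instances meant for other nodes erode its version space. If the instance at position $t$ would remove more than about a $1/t$ fraction, the node is split there and then. Otherwise the erosion is harmless. So, up to lower-order terms, a node with reserved position $t$ passes its entire version space to one child and a $1/t$ fraction to the other.

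What remains is a scheduling problem: order the nodes so that no branch loses more than $d$ bits. Breadth-first order loses about $m^2/2$ bits on the worst branch, which gives $\sqrt{2d}$ mistakes. It is better to serve first the nodes that have already lost the most. We show that this loses at most about $m^2/\alpha^2$ bits.

\subsection{Proof Ideas for the Upper Bound}

We cut a Littlestone tree into layers. In layer $r$, off-path labels equal $1$ with probability $2^{-k_r}$, where $k_r$ grows with $r$. They depend on the target's branch only down to the end of that layer. An off-path $1$ in layer $r$ then reveals about $k_r$ bits of the branch. The adversary can avoid this loss by placing well-chosen instances early in the sequence, but only for about $2^{k_r}$ prefixes of the branch.

To show that $m$ mistakes cannot be forced, we walk down the adversary's tree of mistakes with biased coins. A strong bias toward $1$ uses up the class quickly. A weak bias produces more entropy, which helps the walk avoid the prefixes that the adversary has prepared. We choose $k_r$ to be the entropy that the walk produces while using up the first $r$ layers.

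The adversary may interleave the layers arbitrarily. To handle this, we keep a bin for each layer and record each label $1$ in a bin, with an overflow rule similar to the parking rule of Konheim and Weiss \cite{KW}. We then show that, for some $r$, the labels at the steps assigned to bins up to $r$ can be described with about $k_r$ bits. An extra bin supplies slightly more entropy than that, so the walk is unlikely to last until all bins are full.

\subsection{Some Intuition for the Constant \texorpdfstring{$\alpha$}{alpha}}

Suppose the walk sees $J$ ones in total, and uses a coin with bias $p(\omega)$ when $\omega J$ ones remain. Waiting for a one takes $1/p$ steps on average and produces $g(p)$ bits of entropy, where $g(p)$ is the entropy of the geometric distribution. Each one reveals as many bits as the entropy produced before it. Hence
\[
m\approx J\int_0^1\frac{d\omega}{p(\omega)},\qquad d\approx J^2\int_0^1\omega\, g(p(\omega))\,d\omega.
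\]
The choice $p(\omega)=1-2^{-1/\omega}$ minimizes $m/\sqrt d$ and gives $\alpha$. For randomized learners the relevant walk is fair, and each step costs half a mistake. Then $m\approx2J$ and $d\approx J^2$, which gives the constant $1$.

\section{Directions for Future Work}

\begin{enumerate}
\item What is the second-order term for deterministic learners? Theorem~\ref{thm:main} places it between $-O(\log d)$ and $O(d^{1/4}\log d)$.
\item Our classes are random, have exponentially large domains, and are learned by backward induction. Can $\alpha$ be attained by an explicit class with an efficient learner, or on a domain of size $2^{O(\sqrt d)}$? These questions refine the other two open problems of \cite{CHMS}, which we do not address.
\end{enumerate}

\section{Organization}

Section~\ref{sec:prelim} restates both mistake bounds in terms of trees and records some identities for $\alpha$. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:upper} proves the upper bounds.

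\section{Preliminaries}\label{sec:prelim}

\subsection{Basic Notation}

We write $\log$ for the base-$2$ logarithm and $[n]$ for $\{1,\dots,n\}$. For a binary string $u$, its length is $|u|$ and its prefix of length $i$ is $u_{\le i}$. The empty string is $\lambda$. We write $u\preceq v$ if $u$ is a prefix of $v$, and $u\prec v$ if it is a proper prefix. The set of strings of length less than $m$ is $\zo^{<m}$.

\subsection{Littlestone Dimension}

A class $\cH$ \emph{shatters a tree of height $d$} if there are instances $x_u$ for $u\in\zo^{<d}$ and hypotheses $h_c\in\cH$ for $c\in\zo^d$ such that $h_c(x_u)=c_{|u|+1}$ whenever $u\prec c$. The supremum of such $d$ is $\LD(\cH)$. The hypotheses $h_c$ are distinct, so $\LD(\cH)\le\log|\cH|$.

\subsection{Mistake Bounds and Trees}

Let $Y\subseteq\zo^n$ be nonempty. A \emph{fork} of $Y$ is a string $u$ such that both $u0$ and $u1$ are prefixes of members of $Y$. For $y\in Y$, let $\dep_Y(y)$ be the number of forks that are prefixes of $y$.

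A \emph{walk} on $Y$ generates a member of $Y$ bit by bit. It makes a choice, called a \emph{step}, at each fork that it meets. All other bits are forced. The walk that makes its choices with fair coins ends at $y$ with probability $2^{-\dep_Y(y)}$. Let $\avg(Y)$ be its expected number of steps. This is the entropy of its endpoint, so
\begin{equation}\label{eq:avg}
\avg(Y)\le\log|Y|.
\end{equation}

Write $\cH|_\bx=\{(h(x_1),\dots,h(x_n)):h\in\cH\}$. The first identity below restates the characterization in \cite{BKM}, and the second adapts the one in \cite{FHMM}.

\begin{lemma}\label{lem:trees}
With maxima over nonempty $Y\subseteq\cH|_\bx$,
\[
\Mtr(\cH,\bx)=\max_Y\min_{y\in Y}\dep_Y(y),\qquad \Mrand(\cH,\bx)=\tfrac12\max_Y\avg(Y).
\]
\end{lemma}

\begin{proof}
Use induction on $n$; the case $n=0$ is trivial. If only one label is possible for $x_1$, deleting the first round changes none of these quantities. Otherwise, let $v_b$ be the value of the game that remains after $y_1=b$. The value of the whole game is $\min_{\hat y}\max\{\hat y+v_0,\,1-\hat y+v_1\}$. In the deterministic and randomized cases this equals, respectively,
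\[
\max\{v_0,\ v_1,\ 1+\min\{v_0,v_1\}\}\qquad\text{and}\qquad\max\{v_0,\ v_1,\ (1+v_0+v_1)/2\}.
\]
By the induction hypothesis, the three terms in each expression are the maxima of the claimed formula over sets $Y$ in which the first bit is always $0$, is always $1$, or takes both values.
\end{proof}

\subsection{The Constant}

For $\omega\in(0,1]$ define
\[
\tau(\omega)=\frac1{1-2^{-1/\omega}},\qquad\psi(\omega)=\omega\log(2^{1/\omega}-1)=1-\omega\log\tau(\omega),
\]
and let $I=\int_0^1\psi$. For $p\in[1/2,1)$ let
\[
g(p)=\log\frac1p+\frac{1-p}p\log\frac1{1-p}\ \in(0,2].
\]
This is the entropy of the geometric distribution with success probability $p$.

\begin{fact}\label{fact:const}
\begin{enumerate}[label=(\alph*)]
\item $\tau$ is increasing with values in $(1,2]$, and $\psi$ is decreasing with values in $[0,1)$.
\item $\int_\omega^1\tau=2\int_\omega^1\psi+\omega\psi(\omega)$. Hence $\int_0^1\tau=2I$ and $\alpha^2=4I\in[2,4]$.
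\item $\omega\,g(1/\tau(\omega))=\tau(\omega)-\psi(\omega)$.
\end{enumerate}
\end{fact}

\begin{proof}
The claims about $\tau$ and the bound $\psi<1$ are immediate. Differentiation gives $\omega\psi'=\psi-\tau<0$. Since $\psi(1)=0$, this proves (a). It also gives $(\omega\psi)'=2\psi-\tau$, and integrating proves (b). The left side of (c) is $\omega\log\tau+(\tau-1)$, which equals $\tau-\psi$.
\end{proof}

\section{Lower Bound}\label{sec:lower}

\subsection{Statement}

\begin{theorem}[Lower bound]\label{thm:lower}
Let $\LD(\cH)=d\ge2$.
\begin{enumerate}
\item For every integer $m$ with $1\le m\le\alpha\sqrt d-4\log d-12$, there is a sequence $\bx$ of length $2^m-1$ with $\Mtr(\cH,\bx)\ge m$. In particular, $\Mtr(\cH)\ge\alpha\sqrt d-4\log d-13$.
\item $\Mrand(\cH)\ge\sqrt d-O(d^{1/4}\log d)$.
\end{enumerate}
\end{theorem}

Passing to a subclass cannot increase either mistake bound. We therefore assume in this section that $\cH$ consists of exactly $2^d$ hypotheses that shatter a tree of height $d$.

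\subsection{Analysis of the Adversary}

\begin{claim}\label{cl:balanced}
For every $V\subseteq\cH$ with $|V|\ge2$, there is an instance at which each label is taken by at least $|V|/(2d)$ members of $V$.
\end{claim}

\begin{proof}
Descend the shattered tree. At each node, follow the majority label among the remaining members of $V$ and discard the others. After $d$ nodes, one hypothesis remains. So at some node at least $(|V|-1)/d\ge|V|/(2d)$ hypotheses were discarded, and at least as many were kept.
\end{proof}

Let $1\le m\le d$ and $n=2^m-1$. A \emph{schedule} is a bijection $\sigma:\zo^{<m}\to[n]$ such that $\sigma(u)<\sigma(v)$ whenever $u\prec v$. For $|u|\le m$ define
\[
\cost_\sigma(u)=\sum_{i=1}^{|u|}u_i\log\sigma(u_{\le i-1}).
\]
Call $u$ \emph{affordable} if $\cost_\sigma(u)\le d-2-m\log(2d)$. Prefixes of affordable strings are affordable.

Given $\sigma$, the adversary constructs its sequence as follows. It maintains a \emph{frontier} of strings $u$, each with a nonempty set $V_u\subseteq\cH$. Initially the frontier is $\{\lambda\}$ and $V_\lambda=\cH$. In round $t=1,\dots,n$:
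\begin{enumerate}
\item If $u=\sigma^{-1}(t)$ is in the frontier and $|V_u|\ge2$, let $x_t$ be the instance that Claim~\ref{cl:balanced} gives for $V_u$. Otherwise choose $x_t$ arbitrarily.
\item For each $u$ that is in the frontier at the start of the round, partition $V_u$ according to the label of $x_t$ into $V^+$ and $V^-$, with $|V^+|\ge|V^-|$.
\begin{itemize}
\item If $|u|<m$ and $|V^-|\ge|V_u|/(2dt)$, \emph{split} $u$: replace it by $u0$ and $u1$, with $V_{u0}=V^+$ and $V_{u1}=V^-$.
\item Otherwise, replace $V_u$ by $V^+$.
\end{itemize}
\end{enumerate}

\begin{claim}\label{cl:adversary}
Suppose that a fraction $\gamma$ of the strings in $\zo^m$ are affordable. Then the constructed sequence satisfies $\Mrand(\cH,\bx)\ge\gamma m/2$. If $\gamma=1$, then $\Mtr(\cH,\bx)\ge m$.
\end{claim}

\begin{proof}
We show by induction on $|u|$ that every affordable $u\in\zo^{<m}$ is split no later than round $\sigma(u)$. Each $w\prec u$ is split by round $\sigma(w)<\sigma(u)$, so $u$ enters the frontier before round $\sigma(u)$. Suppose it is still there when that round starts.

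Follow the sets that lead from $V_\lambda$ to the current $V_u$. A round $t$ without a split keeps at least a $1-1/(2dt)$ fraction. All such rounds together keep a fraction of at least
\[
1-\sum_{t<2^m}\frac1{2dt}\ge1-\frac m{2d}\ge\frac12.
\]
Splitting $w\prec u$ gives at least half of $V_w$ to $w0$, and at least a $1/(2d\sigma(w))$ fraction to $w1$. Therefore
\[
|V_u|\ge2^{d-1}(2d)^{-m}2^{-\cost_\sigma(u)}\ge2.
\]
The instance of round $\sigma(u)$ is thus chosen by Claim~\ref{cl:balanced}, and $u$ is split. This completes the induction.

The final frontier is the set of leaves of a binary tree whose internal nodes are the strings that were split. It contains every affordable string of length $m$. For each $u$ in it, all members of $V_u$ give $\bx$ the same label vector $y^u$. Two such vectors $y^u,y^v$ first differ in the round in which the longest common prefix of $u$ and $v$ was split. So the set $Y$ of these vectors satisfies $\dep_Y(y^u)=|u|$. It follows that $\avg(Y)\ge\gamma m$, and that all depths equal $m$ if $\gamma=1$. Now apply Lemma~\ref{lem:trees}.
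\end{proof}

\subsection{The Schedule}

Define a \emph{loss} $\ell(u)$ and a \emph{rank} $\rho(u)$ for all binary strings, by recursion on length. Set $\ell(\lambda)=0$. Given $\ell$ on $\zo^t$, list these strings in order of nonincreasing loss, and let $\rho(u)\in[2^t]$ be the position of $u$ in the list. Then set
\[
\ell(u0)=\ell(u),\qquad\ell(u1)=\ell(u)+\log\rho(u).
\]

\begin{claim}\label{cl:loss}
Every $u\in\zo^t$ satisfies $\ell(u)\le t^2/\alpha^2+t$.
\end{claim}

\begin{proof}
For real $a>0$ let
\[
\Phi(t,a)=\max_{u\in\zo^t}\big(\ell(u)+a\log\rho(u)\big).
\]

\emph{A recurrence.} Fix $w\in\zo^{t+1}$, and let $u\in\zo^t$. If $\ell(u0)\ge\ell(w)$, then $\ell(w)+a\log\rho(u)\le\Phi(t,a)$. If $\ell(u1)\ge\ell(w)$, then $\ell(w)+a\log\rho(u)\le\Phi(t,a+1)$. The ranks on $\zo^t$ are distinct positive integers, and $\rho(w)$ is at most the number of strings of length $t+1$ with loss at least $\ell(w)$. Hence
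\[
\rho(w)\le2^{(\Phi(t,a)-\ell(w))/a}+2^{(\Phi(t,a+1)-\ell(w))/a}.
\]
Multiplying by $2^{\ell(w)/a}$ and maximizing over $w$ gives
\begin{equation}\label{eq:rec}
2^{\Phi(t+1,a)/a}\le2^{\Phi(t,a)/a}+2^{\Phi(t,a+1)/a}.
\end{equation}

\emph{A comparison function.} For real $J\ge a$ let
\[
F(t,a,J)=Jt-J^2\int_{a/J}^1\psi,\qquad\theta(a,J)=J\int_{a/J}^1\tau.
\]
Fact~\ref{fact:const}(b) gives $\partial_JF=t-\theta(a,J)$. As $J$ grows from $a$, the function $\theta(a,J)$ increases strictly from $0$ to infinity. So $F(t,a,\cdot)$ is maximized at the unique point $J(t,a)$ where $\theta(a,J)=t$. Let $U(t,a)$ be the maximum value. Since $(\partial_a+\partial_J)\theta=\int_{a/J}^1\tau\ge0$, we have $\theta(a+1,J+1)\ge\theta(a,J)$. Thus $J_0=J(t,a)$ and $J_1=J(t,a+1)$ satisfy $J_1\le J_0+1$.

Because $\psi$ is decreasing,
\begin{align*}
U(t,a+1)&=F(t,a,J_1)+J_1^2\int_{a/J_1}^{(a+1)/J_1}\psi\\
&\le U(t,a)+J_1\psi(a/J_1)=U(t,a)+a\log(2^{J_1/a}-1).
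\end{align*}
Also $U(t,a)+J_0=F(t+1,a,J_0)\le U(t+1,a)$. Together these give
\begin{equation}\label{eq:super}
2^{U(t,a)/a}+2^{U(t,a+1)/a}\le2^{(U(t,a)+J_1)/a}\le2^{(U(t+1,a)+1)/a}.
\end{equation}

\emph{Conclusion.} We have $\Phi(0,a)=U(0,a)=0$. By \eqref{eq:rec}, \eqref{eq:super} and induction on $t$, it follows that $\Phi(t,a)\le U(t,a)+t$ for all $a>0$. Since $\psi\le1$,
\[
U(t,a)\le\max_J\big(Jt-IJ^2+Ja\big)=\frac{(t+a)^2}{4I}.
\]
So $\ell(u)\le(t+a)^2/\alpha^2+t$ for every $a>0$. Let $a\to0$.
\end{proof}

A string may have a smaller rank than its parent, so the ranks do not directly define a schedule. This is cheap to repair.

\begin{claim}\label{cl:schedule}
There is a schedule $\sigma$ such that $\cost_\sigma(u)\le m^2/\alpha^2+m+2m\log m$ for all $u\in\zo^m$.
\end{claim}

\begin{proof}
For $u\in\zo^{<m}$ let $\rho^*(u)=\min\{\rho(w):u\preceq w,\ |w|<m\}$. Order the strings by increasing $\rho^*$, putting shorter strings first in case of a tie. If $u\prec v$ then $\rho^*(u)\le\rho^*(v)$, so this order is a schedule $\sigma$.

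For any $N$, at most $mN$ strings in $\zo^{<m}$ have rank at most $N$, and each of them has at most $m$ prefixes. Hence $\sigma(u)\le m^2\rho^*(u)\le m^2\rho(u)$. For $u\in\zo^m$ this gives $\cost_\sigma(u)\le\ell(u)+2m\log m$, and Claim~\ref{cl:loss} completes the proof.
\end{proof}

\subsection{Proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For the first item, note that $m\le2\sqrt d-12\le d$, and take the schedule of Claim~\ref{cl:schedule}. We have $2\log m\le\log d+2$ and $\alpha^2\le4$. So for every $u\in\zo^m$,
\[
\cost_\sigma(u)+2+m\log(2d)\le\frac{m^2}{\alpha^2}+m(2\log d+6)\le\frac{(m+4\log d+12)^2}{\alpha^2}\le d.
\]
All these strings are affordable, and Claim~\ref{cl:adversary} applies with $\gamma=1$.

For the second item we may assume that $d$ is large. Take $m=\lfloor2\sqrt d-d^{1/4}\log d\rfloor$, and let $\sigma$ be a breadth-first order. Then $\cost_\sigma(u)\le\sum_{i=1}^m i\,u_i$. For uniform $u\in\zo^m$, the mean of this sum is
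\[
\frac{m(m+1)}4\le d-2-m\log(2d)-\frac12d^{3/4}\log d.
\]
By Hoeffding's inequality, $u$ is unaffordable with probability at most
\[
\exp\left(-\frac{d^{3/2}\log^2d}{2m^3}\right)\le\frac1d.
\]
Claim~\ref{cl:adversary} gives $\Mrand(\cH)\ge(1-1/d)m/2$.
\end{proof}

\section{Upper Bound}\label{sec:upper}

\subsection{Statement}

\begin{theorem}[Upper bound]\label{thm:upper}
For every integer $d\ge2$ there are finite classes $\cH_1,\cH_2$ of Littlestone dimension $d$ such that
\[
\Mtr(\cH_1)\le\alpha\sqrt d+O(d^{1/4}\log d),\qquad\Mrand(\cH_2)\le\sqrt d+O(d^{1/4}\log d).
\]
\end{theorem}

Both classes come from one construction. Its parameters are an integer $R$, larger than a suitable absolute constant, and biases $p_1,\dots,p_R\in[1/2,1)$. All estimates below are uniform in the biases, which are chosen in Section~\ref{sec:upper-proof}.

\subsection{Hypothesis Class}

For $r\in[R]$ let
\[
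k_r=\Big\lceil R\sum_{q=1}^rg(p_q)\Big\rceil,\qquad L_r=R(k_1+\dots+k_r).
\]
Set $L_0=0$, $D=L_R$, $K=20D^3$ and $T_r=K2^{k_r}$. Then $1\le k_1\le\dots\le k_R$ and $R^2\le D\le2R^4$. Moreover,
\begin{equation}\label{eq:D}
D\ge R^2\sum_{r=1}^R(R+1-r)\,g(p_r).
\end{equation}

The domain is $\cX=\zo^{<D}$. Its $r$-th \emph{layer} is $X_r=\{x:L_{r-1}\le|x|<L_r\}$. Let $W_r=\zo^{L_r}$. For a string $c$ of length at least $L_r$, write $c^{(r)}=c_{\le L_r}\in W_r$.

For each $r\in[R]$, $w\in W_r$ and $x\in X_r$ we will choose a bit $\xi(w,x)$. Given these bits, let
\[
f(w,x)=\begin{cases}w_{|x|+1}&\text{if }x\prec w,\\ \xi(w,x)&\text{otherwise.}\end{cases}
\]
The class is $\cH=\{h_c:c\in\zo^D\}$, where
\[
h_c(x)=f(c^{(r)},x)\qquad\text{for }x\in X_r.
\]
We call $x$ \emph{on-path} for $c$ if $x\prec c$, and \emph{off-path} otherwise. The on-path labels show that $\cH$ shatters a tree of height $D$.

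For $0\le i<j\le R$, say that a set $Q\subseteq\cX$ \emph{covers} $(i,j]$ if it is a disjoint union of sets $Q_{i+1},\dots,Q_j$ with $|Q_q|=R$ and $Q_q\subseteq X_q\cup\dots\cup X_j$. For such a set and for $v\in W_i$, define
\[
\Lst_j(v,Q)=\big\{w\in W_j:\ v\preceq w,\text{ and }\xi(w^{(r)},x)=1\text{ for all }i<r\le j,\ x\in Q\cap X_r\big\}.
\]

\begin{lemma}\label{lem:class}
The bits $\xi$ can be chosen so that both of the following hold.
\begin{enumerate}
\item \emph{Separation.} For every $r\in[R]$ and $S\subseteq X_r$ with $|S|=T_r$, there is a set $E\subseteq W_r$ with $|E|\le2T_r$ such that the vectors $(f(w,x))_{x\in S}$, for $w\in W_r\setminus E$, are distinct.
\item \emph{Short lists.} If $v\in W_i$ and $Q$ covers $(i,j]$, then $|\Lst_j(v,Q)|\le K$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose the bits independently, with $\Pr[\xi(w,x)=1]=2^{-k_r}$ for $x\in X_r$. We show that each property fails with probability less than $1/4$.

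\emph{Separation.} Say that two distinct strings in $W_r$ \emph{collide} if they give the same vector on $S$. Fix $S$ and $T_r$ disjoint pairs of strings. For each pair, at least $T_r-2D\ge T_r/2$ members of $S$ are prefixes of neither string. At each of these, the two labels differ with probability $2\cdot2^{-k_r}(1-2^{-k_r})\ge2^{-k_r}$. All these events are independent. So all $T_r$ pairs collide with probability at most
\[
\exp(-2^{-k_r}T_r^2/2)=e^{-KT_r/2}.
\]
There are at most $2^{3DT_r}$ choices of $S$ and the pairs, and $\sum_r2^{3DT_r}e^{-KT_r/2}<1/4$. Outside this failure event, no $S$ has $T_r$ disjoint colliding pairs. We may then take $E$ to be the union of a maximal family of disjoint colliding pairs.

\emph{Short lists.} Fix $i,j,v,Q$, and let $a_r=|Q\cap X_r|$. The covering condition gives $\sum_{r=s+1}^j(a_r-R)\ge0$ for all $i\le s\le j$. Since the $k_r$ are positive and nondecreasing, summation by parts yields
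\[
\nu_s:=\prod_{r=s+1}^j2^{k_r(R-a_r)}\le1\qquad(i\le s\le j).
\]
For $u\in W_s$, let $N_s(u)$ count the extensions $w\in W_j$ of $u$ such that $\xi(w^{(r)},x)=1$ for all $s<r\le j$ and $x\in Q\cap X_r$. Thus $N_j(u)=1$ and $N_i(v)=|\Lst_j(v,Q)|$. The distribution of $N_s(u)$ does not depend on $u$. Put $\eta=1/(eR)$ and $\phi_s=\ln\EE e^{\eta N_s(u)}$, so that $\phi_j=\eta$.

A string $u\in W_{s-1}$ has $2^{Rk_s}$ extensions $u'\in W_s$. Each one meets the constraints in layer $s$ with probability $2^{-k_sa_s}$, and if so it contributes $N_s(u')$ to $N_{s-1}(u)$. These events and counts depend on disjoint sets of bits. Hence
\[
\phi_{s-1}=2^{Rk_s}\ln\big(1+2^{-k_sa_s}(e^{\phi_s}-1)\big)\le2^{k_s(R-a_s)}(e^{\phi_s}-1).
\]
We have $e^\phi-1\le(1+1/R)\phi$ for $0\le\phi\le1/R$. Downward induction on $s$ therefore gives
\[
\phi_s\le\nu_s\,\eta\,(1+1/R)^{j-s}\le1/R.
\]
By Markov's inequality, $\Pr[N_i(v)>K]\le e^{1-\eta K}\le e^{1-7D^2}$. Since $|Q|\le R^2\le D$, there are at most $R^22^D2^{D^2}\le2^{3D^2}$ choices of $i,j,v,Q$. A union bound completes the proof.
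\end{proof}

From now on $\xi$ is fixed as in Lemma~\ref{lem:class}.

\subsection{The Random Walk}

Fix a sequence $\bx\in\cX^n$ and a nonempty set $Y\subseteq\cH|_\bx$. The \emph{instance} of a step made at a fork of length $t-1$ is $x_t$, and its \emph{label} is the chosen bit. The steps of a walk have distinct instances, because the label of a repeated instance is forced. Set
\[
B=\lceil15R\log R\rceil,\qquad m=\Big\lceil R\sum_{r=1}^R\frac1{p_r}\Big\rceil+3B,\qquad p_0=\frac12.
\]

Our walk keeps \emph{bins} numbered $0,1,\dots,R$, all initially empty. Bin $0$ is full when it holds $B$ instances, and each other bin is full when it holds $R$. As long as some bin is not full, a step with instance $x\in X_s$ is made as follows.
\begin{enumerate}
\item \emph{Assign} the step to the highest-numbered bin among $0,\dots,s$ that is not full. If all of these are full, assign it to the lowest-numbered bin that is not full.
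\item If the assigned bin is $q$, choose the label $1$ with probability $p_q$. If the label is $1$, put $x$ in bin $q$.
\end{enumerate}
Once all bins are full, any remaining steps are unassigned and use fair coins. Note that a fork determines all earlier steps of the walk, and hence the contents of the bins and the assignment of the current step.

\subsection{Analysis}

\subsubsection{A Small Family of Experts}

An \emph{expert} is a function from the forks of $Y$ to $\zo$, viewed as a prediction of the next label. Our experts are indexed by short advice. As in the construction of Ben-David, P\'al and Shalev-Shwartz \cite{BPS}, part of the advice lists the times at which to depart from a default prediction.

\begin{claim}\label{cl:experts}
There are nonempty families of experts $\cP_1,\dots,\cP_R$ with
\[
|\cP_r|\le5T_r(m+1)^RK^R
\]
and the following property. For every $y\in Y$ there are $r\in[R]$ and an expert in $\cP_r$ that is correct at each of the first $m$ steps toward $y$ that is assigned to one of the bins $0,\dots,r$.
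\end{claim}

\begin{proof}
\emph{Marked strings.} Let $S_r$ consist of the first $T_r$ distinct members of $X_r$ that occur in $\bx$, or of all that occur if there are fewer. Call the instances in $S_1\cup\dots\cup S_R$ \emph{early}, and the other instances of $\bx$ \emph{late}. If $|S_r|=T_r$, let $E_r$ be the set that the separation property gives for $S_r$. Otherwise let $E_r=\varnothing$. Define
\[
Z_r=E_r\cup\{xb:x\in S_r,\ b\in\zo\},
\]
and also add $\lambda$ to $Z_1$. Call the members of $Z_1\cup\dots\cup Z_R$ \emph{marked}. We have $|Z_r|\le5T_r$, and $L_{r-1}\le|z|\le L_r$ for all $z\in Z_r$.

\emph{The experts.} The family $\cP_r$ has one expert for each triple $(z,A,\iota)$, where $z\in Z_r$, $A\subseteq[m]$ has size at most $R$, and $\iota\in[K]^R$. (If $Z_r$ is empty, let $\cP_r$ consist of one arbitrary expert.) This gives the stated bound on $|\cP_r|$.

The expert processes the steps in order. It keeps an index $i$, a string $v\in W_i$, and a set of instances $C$. Initially $i=r-1$, $v=z^{(r-1)}$ and $C=\varnothing$. At every step, with instance $x\in X_s$, it first applies the following update.
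\begin{enumerate}[label=(U)]
\item If $x$ is late and $s>i$, set $i=s$ and replace $v$ as follows. If $|z|=L_s$, take $v=z$. Otherwise take the unique $v\in W_s\setminus E_s$ such that $f(v,\cdot)$ agrees with the labels of $S_s$.
\end{enumerate}
These labels are part of the current fork, since all of $S_s$ precedes any late instance of layer $s$. Next, if the step is assigned to one of the bins $0,\dots,r$, the expert predicts by the first applicable rule below.
\begin{enumerate}[label=(\Roman*)]
\item If $s\le i$, predict $f(v^{(s)},x)$.
\item If $x\prec z$, predict $z_{|x|+1}$.
\item If $|C|<R$, predict $1$ when the number of the step is in $A$, and $0$ otherwise. If the prediction is $1$, add $x$ to $C$.
\item Otherwise, let $j\in\{r,\dots,R\}$ be maximal such that bins $r+1,\dots,j$ are all full. For $\max\{i,r\}<q\le j$, let $Q_q$ be the contents of bin $q$. If $i=r-1$, also let $Q_r=C$. Put $Q=Q_{i+1}\cup\dots\cup Q_j$. Read the next unused entry of $\iota$, and replace $v$ by the string at that position in the lexicographic ordering of $\Lst_j(v,Q)$. Set $i=j$ and predict $f(v^{(s)},x)$.
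\end{enumerate}
At other steps the expert predicts $0$. If an instruction cannot be carried out, it predicts $0$ from then on.

\emph{The correct advice.} Fix $y\in Y$, and choose $c$ such that $h_c$ gives $\bx$ the labels $y$. Let $z$ be the longest marked prefix of $c$, and let $r$ satisfy $z\in Z_r$. If $x$ is early and $x\prec c$, then $c_{\le|x|+1}$ is marked, so $x\prec z$. Thus
\begin{equation}\label{eq:early}
\text{every early instance }x\text{ with }x\not\prec z\text{ is off-path for }c.
\end{equation}
We choose $A$ and $\iota$ while following the first $m$ steps toward $y$. We will ensure that $v=c^{(i)}$ at all times and that rules (I)--(IV) predict correctly.

The equality $v=c^{(i)}$ holds initially. When (U) acts we have $s\ge r$, so $|z|\le L_s$. If $|z|=L_s$, then $z=c^{(s)}$. If not, then $c^{(s)}$ is unmarked, so it lies outside $E_s$ and separation identifies it. Hence (U) preserves the equality. It also ensures that $i$ is at least the layer of every late instance met at a step so far, including the current step.

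Rules (I) and (II) are correct because $v$ and $z$ are prefixes of $c$. When (III) applies, we put the number of the step in $A$ exactly if its label is $1$. The prediction is then correct, and $|A|=|C|\le R$. At such a step $s>i$, so $x$ is early, and it is off-path by \eqref{eq:early}. Consequently, every member of $C$ is off-path, has label $1$, lies in a layer numbered at least $r$, and is in one of the bins $0,\dots,r$.

Suppose now that (IV) applies. Then $s>i\ge r-1$. The current step is assigned to a bin numbered at most $r\le s$, so bins $r+1,\dots,s$ are full. Therefore $j\ge s>i$. We check that $Q$ covers $(i,j]$.
\begin{itemize}
\item The sets $Q_q$ have size $R$. They are disjoint, because different steps have different instances.
\item Their members lie in layers at most $j$. This is trivial if $j=R$. If $j<R$, bin $j+1$ has never been full, so no step with an instance from a layer above $j$ has been assigned to a bin numbered at most $j$.
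\item The members of $Q_q$ lie in layers at least $q$. We have seen this for $Q_r=C$. For $q>r$, an instance from a layer below $q$ can enter bin $q$ only when bins $0,\dots,q-1$ are all full. This has not happened, since one of the bins $0,\dots,r$ is still not full.
\end{itemize}

Next, every member of $Q$ is off-path for $c$ and has label $1$. We have seen this for $C$. Let $x'\in Q_q$ with $q>\max\{i,r\}$. It has label $1$ because it is in a bin. Its layer exceeds $i$, so it is early. Also $|x'|\ge L_r\ge|z|$, so it is off-path by \eqref{eq:early}.

It follows that $c^{(j)}\in\Lst_j(v,Q)$. This list has at most $K$ members by Lemma~\ref{lem:class}, and we choose the next entry of $\iota$ to be the position of $c^{(j)}$. The equality $v=c^{(i)}$ is preserved, and the prediction is correct. Each use of (IV) increases $i$, so $R$ entries suffice.
\end{proof}

\subsubsection{Length of the Walk}

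\begin{claim}\label{cl:short}
The walk makes at least $m$ steps with probability at most $2/D$.
\end{claim}

\begin{proof}
Give each bin $q$ its own independent infinite sequence of coins with bias $p_q$, and let the steps assigned to that bin use these coins in order. Cut each sequence after every $1$, obtaining \emph{runs} of the form $0\cdots01$. The \emph{relevant} runs are the first $B$ runs of bin $0$ and the first $R$ runs of every other bin. A bin is full exactly when all its relevant runs have been used.

The length $G$ of a run of bin $q$ is geometric with mean $1/p_q$. Its \emph{information} $\zeta=-\log\big(p_q(1-p_q)^{G-1}\big)$ has mean $g(p_q)$. Let $N$ be the total length of all relevant runs. Let $\Sigma_r$ be the total information of the relevant runs of bins $0,\dots,r$. Then
\[
\EE N=2B+R\sum_{q=1}^R\frac1{p_q}\le m-B,\qquad\EE\Sigma_r=2B+R\sum_{q=1}^rg(p_q)\ge2B+k_r-1.
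\]

Since $\Pr[G=l]\le2^{1-l}$, the nonnegative variables $G$ and $\zeta$ satisfy
\[
\EE2^{G/2}\le5,\qquad\EE2^{\zeta/2}=\sum_{l\ge1}\Pr[G=l]^{1/2}\le5.
\]
So each of $N,\Sigma_1,\dots,\Sigma_R$ is a sum of at most $2R^2$ independent variables whose subexponential norms are bounded by an absolute constant. By Bernstein's inequality \cite[Theorem 2.8.1]{Ver}, such a sum deviates from its mean by more than $B$ with probability at most $2\exp(-\kappa\min\{B^2/R^2,B\})$, where $\kappa>0$ is absolute. This is $\exp(-\Omega(\log^2R))$, while $D\le2R^4$. Hence, for large $R$, with probability at least $1-1/D$,
\begin{equation}\label{eq:good}
N\le m\qquad\text{and}\qquad\Sigma_r\ge k_r+B-1\quad\text{for all }r\in[R].
\end{equation}
For large $R$ we also have $m+1\le3R^2$ and $K\le160R^{12}$. So Claim~\ref{cl:experts} gives
\begin{equation}\label{eq:count}
\log(RD|\cP_r|)\le k_r+(14+o(1))R\log R\le k_r+B-1.
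\end{equation}

For an expert $P\in\cP_r$ define
\[
\Pi_{r,P}=\prod\frac{\mathbf 1[P\text{ predicts the label of the step correctly}]}{\text{conditional probability of that label}},
\]
where the product is over those of the first $m$ steps that are assigned to bins $0,\dots,r$. The assignment and the prediction are determined before the coin is tossed, and both labels have positive probability. Each factor thus has conditional mean $1$, so $\EE\Pi_{r,P}=1$. By Markov's inequality and a union bound, with probability at least $1-1/D$,
\begin{equation}\label{eq:markov}
\Pi_{r,P}<RD|\cP_r|\qquad\text{for all }r\in[R]\text{ and }P\in\cP_r.
\end{equation}

Suppose that \eqref{eq:good} holds and the walk makes at least $m$ steps. Until all bins are full, every step uses a coin from a relevant run. Since $N\le m$, all relevant runs are used within the first $m$ steps. Take $r$ and $P$ from Claim~\ref{cl:experts}, applied to the endpoint of the walk. Then $\Pi_{r,P}=2^{\Sigma_r}$, which is at least $RD|\cP_r|$ by \eqref{eq:good} and \eqref{eq:count}. So \eqref{eq:markov} fails. The walk can therefore make $m$ steps only if \eqref{eq:good} or \eqref{eq:markov} fails.
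\end{proof}

\subsection{Proof}\label{sec:upper-proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We may assume that $d$ is large, since bounded $d$ is covered by the implied constants. It suffices to obtain the stated mistake bounds with some $D\ge d$. Indeed, the subclass of those $h_c$ for which $c$ ends in $D-d$ zeros has $2^d$ members and shatters a tree of height $d$. It has Littlestone dimension exactly $d$, and its mistake bounds are at most those of $\cH$.

\emph{Deterministic learners.} Take
\[
R=\lceil(d/I)^{1/4}\rceil,\qquad\omega_r=\frac{R+1-r}R,\qquad p_r=\frac1{\tau(\omega_r)}.
\]
The function $\tau-\psi$ is increasing. So \eqref{eq:D} and Fact~\ref{fact:const} give
\[
D\ge R^3\sum_{r=1}^R\big(\tau(\omega_r)-\psi(\omega_r)\big)\ge R^4\int_0^1(\tau-\psi)=IR^4\ge d.
\]
Since $2/D<1$, Claim~\ref{cl:short} shows that for every $\bx$, every nonempty $Y\subseteq\cH|_\bx$ has a member of depth less than $m$. By Lemma~\ref{lem:trees}, $\Mtr(\cH)<m$. As $\tau$ is increasing with values in $(1,2]$, we have $\sum_r\tau(\omega_r)\le R\int_0^1\tau+1=2IR+1$. Therefore
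\[
m\le2IR^2+O(R\log R)=2\sqrt{Id}+O(d^{1/4}\log d)=\alpha\sqrt d+O(d^{1/4}\log d).
\]

\emph{Randomized learners.} Take $R=\lceil d^{1/4}\rceil$ and $p_r=1/2$ for all $r$. Since $g(1/2)=2$, \eqref{eq:D} gives $D\ge R^4\ge d$. Now $m=2R^2+3B$, and the walk uses only fair coins. Condition on any outcome of its first $m$ steps. The rest is a fair walk on a set of at most $2^D$ vectors, so by \eqref{eq:avg} it makes at most $D$ further steps in expectation. Claim~\ref{cl:short} then gives
\[
\avg(Y)\le m+\frac2D\cdot D=m+2
\]
for every $\bx$ and every nonempty $Y\subseteq\cH|_\bx$. By Lemma~\ref{lem:trees},
\[
\Mrand(\cH)\le\frac m2+1=\sqrt d+O(d^{1/4}\log d).\qedhere
\]
\end{proof}

\end{document}
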